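# Borrowed Bias in Multivariate Varying-Coefficient BART

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multivariate varying-coefficient BART gives each outcome its own tree ensembles and links the outcomes through a residual precision matrix. Existing theory bounds the error summed over all $q$ outcomes. We ask whether each outcome is estimated at least as well jointly as it would be alone, and show that it is not. A hub of the residual graph can absorb the signals that its neighbours fail to fit. For $\alpha$-Hölder surfaces of $d$ modifiers, the worst-case posterior contraction rate at a hub is exactly $\sqrt q\,(\log n/n)^{\alpha/(2\alpha+d)}$, even when the hub's mean is zero. If this quantity does not tend to zero, the joint posterior is inconsistent at the hub, although a separate fit is consistent. These results hold for the untruncated horseshoe and graphical horseshoe priors, with an unknown, sparse, well-conditioned precision matrix. The loss of outcome-wise adaptation is not specific to trees. For an explicit precision matrix with four outcomes, no independent priors satisfying the usual prior mass conditions adapt to each outcome separately. For any fixed number of outcomes, a prior that shares basis functions between outcomes restores every surface's own rate.

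## 1 Introduction

Studies with many outcomes usually report their findings one outcome at a time. A drug screen may measure hundreds of compounds on the same cell lines, but its conclusions concern the effect of a particular biomarker on a particular compound. For such data, Ghosh and Deshpande (2026) use the model

$$
y_i\sim\mathcal N_q\big(B(x_i)^\top z_i,\ \Omega^{-1}\big),\qquad i=1,\dots,n, \tag{1}
$$

with covariates $z_i\in\mathbb R^p$ and effect modifiers $x_i\in[0,1]^d$. Their method, `multiVCBART`, assigns a separate BART ensemble (Chipman et al., 2010) to every surface $B_{jr}$ and a graphical horseshoe prior to $\Omega$.

Separate ensembles are meant to let each outcome have its own complexity, while $\Omega$ lets the outcomes borrow strength. In linear seemingly unrelated regressions these aims are compatible: with known $\Omega$, joint estimation is at least as efficient as separate estimation for every equation (Zellner, 1962). We ask whether this survives in (1), even at the level of rates. *Does each outcome contract as fast under the joint posterior as it would alone?*

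### 1.1 Related work

Ghosh and Deshpande (2026) state a contraction rate for a truncated version of their prior. Its square contains the sum of the squared rates of all active surfaces, and it does not say how the error is divided among outcomes. Sarti (2026) bounds each component of a multivariate causal forest by the slowest component rate. Esser et al. (2024) also combine outcome-specific ensembles with correlated errors. The univariate theory comes from Ročková and van der Pas (2020) and Ročková and Saha (2019).

Posterior lower bounds go back to Castillo (2008). Ročková and Rousseau (2021) show that a rough region can slow Gaussian process posteriors in a smooth region. Heo and Jeong (2026) obtain a lower bound for BART by combining an approximation bound with control of the number of leaves, and we use both ingredients. In our setting, however, the badly estimated function is zero, which trees represent exactly.

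The closest idea is regularization-induced confounding (Hahn et al., 2018), in which shrinking one parameter biases a correlated one. Related effects underlie the irrepresentable condition (Zhao and Yu, 2006) and the failure of naive averaging in distributed Bayesian inference (Szabó and van Zanten, 2019). Fan and Zhang (1999) and van de Geer and Muro (2014) obtain component-wise rates for tuned estimators with one outcome. Welsh and Yee (2006) study the bias and variance of local smoothers with vector responses. We know of no earlier outcome-wise lower bound for a posterior in (1).

### 1.2 Our contributions

First, we determine the worst-case rate of `multiVCBART` at a hub of the residual graph (Theorem 1 and Corollary 1). A single outcome with zero mean can carry a constant fraction of the total error of all $q$ outcomes. We also locate the posterior: it removes an effect from the outcomes that have it and places a magnified copy in the one that does not.

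Second, we prove an impossibility theorem for general priors that are independent across outcomes (Theorem 2). It needs three outcomes if the priors are identical and four otherwise. It makes no assumption on the basis, the number of trees, or the tails.

Third, we construct a dependent prior whose joint posterior adapts to every surface separately (Theorem 3).

Section 2 specifies the priors, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the supplement.

## 2 Multivariate varying-coefficient BART

### 2.1 Prior specification on $(B,\Omega)$

We use the prior in Section 2 of Ghosh and Deshpande (2026), with fixed hyperparameters and no truncation of the scales.

**Prior on $B$.** Each $B_{jr}$ is a sum of $M$ trees. A node at depth $h$ splits with probability $\gamma^h$, where $0<\gamma<1/2$. Its splitting variable is drawn from an ensemble-specific probability vector with the Dirichlet hierarchy of Linero (2018). We take the cutpoint to be uniform on the node's interval. The leaves of $B_{jr}$ are conditionally independent $\mathcal N(0,\tau_B^2\lambda_{jr}^2/M)$, with independent half-Cauchy scales $\tau_B$ and $\lambda_{jr}$.

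**Prior on $\Omega$.** The diagonal entries have gamma priors. The off-diagonal entries are $\mathcal N(0,\tau_\Omega^2\lambda_{\Omega,rk}^2)$ with half-Cauchy scales, as in Li et al. (2019). This joint law is conditioned on $\Omega\succ0$ and is independent of $B$.

### 2.2 Outcome-wise pseudo-responses

The following heuristic explains our first theorem. Given all other parameters, outcome $r$ is fitted to the pseudo-response

$$
y_{ir}+\sum_{k\ne r}\frac{\omega_{rk}}{\omega_{rr}}\,\big(\text{residual of outcome }k\text{ at observation }i\big).
$$

The residual of outcome $k$ contains any signal too weak to pay for its own splits. Noise terms combine according to the $\ell_2$ norm of the weights, which the eigenvalues of $\Omega$ control. Aligned signals combine according to the $\ell_1$ norm, which can be of order $\sqrt q$.

### 2.3 A prior with partial sharing

Let $\{h_\nu\}$ be the $d$-fold tensor product of the univariate Haar basis on the design grid of (A1) below, normalized to have mean square one. Each $h_\nu$ is a step function that is nonzero on at most $2^d$ boxes. Index the $D=pq$ surfaces by $a$ and write $B_a=\sum_\nu\beta_{\nu a}h_\nu$.

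Independently for each $\nu$, draw the set $S_\nu\subseteq\{1,\dots,D\}$ of surfaces that use $h_\nu$ from

$$
\Pi(S_\nu=S)\propto e^{-\mathrm{pen}(|S|)},\qquad 
\mathrm{pen}(k)=\sum_{i=1}^k b^{\max(D-i,1)}\log n,\qquad b=\log\log n. \tag{2}
$$

The coefficients $\beta_{\nu a}$ are independent standard normal for $a\in S_\nu$ and zero otherwise. The prior on $\Omega$ is unchanged. Under (2), a basis function becomes cheaper for one surface as more of the others use it.

## 3 Theoretical results

### 3.1 Notations and definitions

The truth is $(B_0,\Omega_0)$, with $\Omega_0=(\omega^0_{rk})$, and it may depend on $n$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the root mean square over the design. Let $Y$ and $\eta$ be the $n\times q$ matrices of responses and means. Put $\|B\|^2=\sum_{j,r}\|B_{jr}\|^2$ and $\|\eta\|^2=\sum_r\|\eta_r\|^2$, where $\eta_r$ is column $r$.

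A *box vector* has the form $(z_{ij}1_A(x_i))_{i\le n}$ for an axis-parallel box $A$. Let $N_r$ be the number of box vectors used to build $\eta_r$, and let $N=\sum_rN_r$. For `multiVCBART`, $N$ is the total number of leaves.

For $0<\alpha\le1$, let $\mathcal H^\alpha$ consist of the functions bounded by one with $|f(x)-f(x')|\le|x-x'|_\infty^\alpha$. Set

$$
\varepsilon_n=(\log n/n)^{\alpha/(2\alpha+d)}.
$$

### Model assumptions

**A1 (Design).** The dimensions $p,d$ are fixed. Each point of the grid $\{(i-\frac12)2^{-J}:1\le i\le2^J\}^d$ is observed once with each of $\ell$ fixed covariate vectors. Their second moment matrix $\Gamma$ is positive definite. Thus $n=\ell2^{Jd}$, and $J\to\infty$.

**A2 (Residual precision).** We have $q\le n^{1-c}$ for some $c>0$. The eigenvalues of $\Omega_0$ lie in a fixed compact subset of $(0,\infty)$, and $\Omega_0$ has $O(q)$ nonzero entries.

**A3 (Hub).** Uniformly in $k\ge2$, $|\omega^0_{1k}|\asymp q^{-1/2}$ and row $k$ of $\Omega_0$ has $O(1)$ nonzero entries.

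Under (A1), $\|\eta-\eta_0\|\asymp\|B-B_0\|$, so the design causes no identifiability problem. An example of (A2)–(A3) is the star with unit diagonal and $\omega^0_{1k}=-1/(2\sqrt{q-1})$, whose eigenvalues lie in $[1/2,3/2]$.

### Prior assumptions

Our first results use only three properties, each required for large $n$. Lemma S1 verifies them for `multiVCBART`.

**P1 (Leaf count).** For each $\iota>0$ there is $c>0$ with $\mathbb E_\Pi\, n^{cN}\le\exp(qn^\iota)$.

**P2 (Precision mass).** $\Omega$ is independent of $B$, and $\Pi(\|\Omega-\Omega_0\|_F\le1/n)\ge n^{-Cq}$.

**P3 (Step function mass).** Suppose each $u_{jr}$ is bounded by two and is constant on the cells of a partition into $K_{jr}\le2^{Jd}$ congruent dyadic cubes. Then
$$
\Pi\Big(\max_{j,r}\|B_{jr}-u_{jr}\|\le1/n\Big)\ge n^{-C\sum_{j,r}K_{jr}}.
$$

### 3.2 Contraction at a hub

We first need a joint contraction result with an exponential remainder.

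**Proposition 1 (Joint contraction).** *Assume (A1), (A2), (P1) and (P2), and fix $\iota>0$. There are constants $c_0,C$, not depending on $B_0$ or $\delta=\delta_n$, with the following property. If*
$$
qn^\iota\le n\delta^2,\qquad \delta\le c_0,\qquad \Pi(\|B-B_0\|\le\delta)\ge e^{-n\delta^2},
$$
*then, with probability tending to one, the set*
$$
\mathcal G(B_0,\delta)=\big\{\|B-B_0\|\le C\delta,\ \ \|\Omega-\Omega_0\|_{\rm op}\le C\delta,\ \ N\le Cn\delta^2/\log n\big\}
$$
*has posterior mass at least $1-e^{-n\delta^2}$.*

Define $\Lambda=\sum_{k\ge2}|\omega^0_{1k}|/\omega^0_{11}$, so that $\Lambda\asymp\sqrt q$ under (A2)–(A3). For a function $g$, define two coefficient matrices by their first rows, with all other rows zero:

$$
\begin{aligned}
(B_{0,11},\dots,B_{0,1q})&=\big(0,\ \operatorname{sign}(\omega^0_{12})\,g,\ \dots,\ \operatorname{sign}(\omega^0_{1q})\,g\big),\\
(B^*_{11},\dots,B^*_{1q})&=(\Lambda g,\ 0,\ \dots,\ 0).
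\end{aligned} \tag{3}
$$

Under $B_0$ the first covariate affects every outcome except the hub. Under $B^*$ it affects only the hub.

**Theorem 1 (Transfer of the effect to the hub).** *Assume (A1)–(A3) and (P1)–(P3), and fix $\theta\in(0,1)$. There is a constant $q_0$ such that the following holds whenever $q\ge q_0$, with $q$ fixed or growing. There are functions $g=g_n\in\mathcal H^\alpha$ with $\|g\|\asymp\min(\varepsilon_n,q^{-1/2})$ for which, under the truth $B_0$ in (3),*
$$
\Pi\big(\|B-B^*\|\le\theta\|B^*\|\ \big|\ Y\big)\to1\quad\text{in probability}.
$$
*Here $\|B^*\|\asymp\min(1,\sqrt q\,\varepsilon_n)$.*

For $\theta<1/3$, a smallest 95% credible ball for $B_{11}$ therefore excludes the true value zero with probability tending to one.

**Corollary 1 (Exact rate and consistency threshold).** *Assume (A1)–(A3), with $q$ at least a sufficiently large constant. Consider `multiVCBART` over all truths with surfaces in $\mathcal H^\alpha$.*

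1. *If $q\varepsilon_n^2\to0$, the worst-case contraction rate for the hub's surfaces is exactly $\sqrt q\,\varepsilon_n$.*
2. *If $q\varepsilon_n^2\not\to0$, their posterior is not uniformly consistent.*

*Both lower bounds are attained with the hub's surfaces equal to zero. Fitted to the hub alone, the same method contracts at rate $\varepsilon_n$. When the hub's surfaces are zero, it contracts at rate $n^{-1/2+\iota}$ for every $\iota>0$.*

For example, take Lipschitz surfaces of two modifiers and $q\asymp\sqrt n$. A null hub is estimated at a nearly parametric rate on its own, while its error under the joint posterior can stay bounded away from zero.

Corollary 1 does not contradict a joint rate of the kind stated by Ghosh and Deshpande (2026). It shows that the sum over outcomes in such a rate cannot be read term by term.

### 3.3 Independent priors

One might hope to recover outcome-wise rates by using more trees or a different prior for each outcome. We show that this fails even when $\Omega_0$ is known.

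Take $p=\ell=1$ and $z_i=1$, and write $f_r=B_{1r}$. Fix $q$ and $\Omega_0$, scaled to have unit diagonal. Call outcome $r$ *overloaded* if there is a set $I_r\not\ni r$ of outcomes, no two adjacent in the graph of $\Omega_0$, such that

$$
\chi_r:=\sum_{k\in I_r}|\omega^0_{rk}|^{4/3}>1.
$$

**Theorem 2 (Failure of outcome-wise adaptation).** *Assume (A1) and let $\Omega=\Omega_0$ be known. Let $\Pi=\Pi_1\otimes\dots\otimes\Pi_q$, where the factors may depend on $n$, $\alpha$ and $\Omega_0$. Suppose either that every outcome is overloaded, or that some outcome is overloaded and the factors are identical. Let $\bar\varepsilon_n=n^{-\alpha/(2\alpha+d)+o(1)}$ and $\delta_n=n^{-c}\bar\varepsilon_n$ for a fixed $c>0$. Assume that, for every $r$,*
$$
\Pi_r(\|f\|\le\delta_n)\ge e^{-n\delta_n^2},\qquad
\inf_{u\in\mathcal H^\alpha}\Pi_r(\|f-u\|\le\bar\varepsilon_n)\ge e^{-n\bar\varepsilon_n^2}. \tag{4}
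$$
*Let $\mathcal O_n$ be the event that $\|f_r-f_{0,r}\|\le\bar\varepsilon_n$ for all $r$, and $\|f_r\|\le\delta_n$ for all $r$ with $f_{0,r}=0$. Then*
$$
\inf_{f_0\in(\mathcal H^\alpha)^q}\mathbb E_{f_0}\Pi(\mathcal O_n\mid Y)\to0 .
$$

The conditions (4) are the prior mass conditions normally used to prove adaptation (Ghosal et al., 2000). Under them, a posterior that attains the joint rate cannot guarantee null outcomes any better exponent.

For identical priors, a path on three outcomes with partial correlations $0.6$ suffices, since $2(0.6)^{4/3}>1$. For non-identical priors, take a Hadamard matrix $H$ of order $m$ and

$$
\Omega_0=\begin{pmatrix}I&\rho H/\sqrt m\\ \rho H^\top/\sqrt m&I\end{pmatrix}.
$$

Its eigenvalues are $1\pm\rho$, and every outcome is overloaded when $m\rho^4>1$. The choice $m=2$, $\rho=0.9$ gives four outcomes. Large $m$ gives examples arbitrarily close to the identity in operator norm.

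### 3.4 Adaptation under partial sharing

**Theorem 3 (Surface-wise adaptation).** *Assume (A1), and fix $q$ and any $\Omega_0\succ0$. Suppose $B_{0,a}\in\mathcal H^{\alpha_a}$ depends on $d_a$ modifiers. Under the prior of Section 2.3, with $\Omega$ unknown, the posterior probability of the following event tends to one in probability. For every surface $a$,*
$$
\|B_a-B_{0,a}\|\le C(\log\log n)^{D/2}\,(\log n/n)^{\alpha_a/(2\alpha_a+d_a)},
$$
*and $B_a$ uses no basis function absent from $B_{0,a}$. In particular, null surfaces are exactly zero.*

This posterior still borrows strength. Suppose $z_i=1$ and only outcome $r$ uses $h_\nu$. The conditional posterior variance of that coefficient is $(1+n\omega_{rr})^{-1}$, compared with $(1+n/(\Omega^{-1})_{rr})^{-1}$ in a separate fit. This is Zellner's gain.

For $D=2$ the penalty (2) is additive, so the two surfaces have independent, identical priors. Three is therefore the smallest number of outcomes for which the conclusion of Theorem 2 can hold for all such priors.

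## 4 Discussion

Bounded eigenvalues and a sparse residual graph do not protect an individual outcome from the bias of the others. In Theorem 1 the bias is multiplied by the $\ell_1$ norm of the pseudo-response weights. This norm can be computed from a fitted $\Omega$, and a large value is a reason to compare that outcome's joint and separate fits.

Our lower bounds concern the exact posterior on a balanced design. They are worst-case statements whose truths vary with $n$. We have not optimized $q_0$ or measured the effect at practical sample sizes.

Two questions remain open. We do not know whether the exponent $4/3$ in Theorem 2 is sharp. We also do not know whether some prior, used with the joint likelihood, gives the conclusion of Theorem 3 when $q$ grows polynomially.

---

# Supplementary Materials

## S1 Proofs

Throughout, $n$ is large, $E=Y-\eta_0$, $\Sigma=\Omega^{-1}$ and $\Sigma_0=\Omega_0^{-1}$. Unnumbered constants may change between lines. We use three standard Gaussian facts.

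- $P(\chi^2_k>2k+3x)\le e^{-x}$ and $P(|\sqrt{\chi_n^2}-\sqrt n|>x)\le2e^{-cx^2}$.
- $\mathbb E\|E^\top E/n-\Sigma_0\|_{\rm op}\le C\|\Sigma_0\|_{\rm op}\sqrt{q/n}$ for $q\le n$ (Vershynin, 2018, Theorem 4.7.1).
- An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$.

### S1.1 Auxiliary lemmas

**Lemma S1.** *Under (A1)–(A2), the prior of Section 2.1 satisfies (P1)–(P3).*

*Proof.* The tree calculations are of the type used by Ročková and Saha (2019).

*(P1).* A tree reaches depth $h$ with probability at most $2^h\gamma^{h(h-1)/2}$, so it is almost surely finite. There are at most $4^k$ shapes with $k$ internal nodes. The depths of these nodes sum to at least $\sum_{i\le k}\lfloor\log_2i\rfloor\ge\log_2k!-k$. Since $\gamma<1/2$, the probability of $k$ internal nodes is at most $(4/\gamma)^k/k!$.

Such a tree has $k+1$ leaves, and the $pqM$ shapes are independent. Hence $\mathbb E_\Pi x^N\le(xe^{4x/\gamma})^{pqM}$. Take $x=n^{\iota/2}$.

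*(P2).* Work first without conditioning on $\Omega\succ0$. The event $\tau_\Omega\in[n^{-6},2n^{-6}]$ has probability at least $n^{-C}$. Given such a $\tau_\Omega$, an off-diagonal entry exceeds $n^{-2}$ in absolute value with probability at most $2n^{-4}$. So all entries whose true value is zero lie within $n^{-2}$ of zero with probability at least $1/2$.

Each of the remaining $O(q)$ entries lies within $n^{-2}$ of its true value with probability at least $n^{-C}$. For an off-diagonal entry, this follows by requiring $\tau_\Omega\lambda_{\Omega,rk}\in[1,2]$. For a diagonal entry, it follows from positivity of the gamma density.

The intersection of these events implies $\|\Omega-\Omega_0\|_F\le1/n$, and hence $\Omega\succ0$. Conditioning can only increase its probability.

*(P3).* Refining a trivial partition if necessary, assume $K_{jr}\ge2$. Restrict $\tau_B$ and all $\lambda_{jr}$ to $[1,2]$, and require every splitting probability to be at least $1/(2d)$. This event has probability at least $e^{-Cq}$.

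In ensemble $(j,r)$, require the first tree to be balanced and to induce the dyadic partition on the grid. Each internal node has depth at most $\log_2n$. It splits, selects the required variable, and cuts in the required gap between grid points with probability at least $\gamma^{\log_2n}/(2dn)$. Each terminal node stops with probability at least $1-\gamma$. Require the other trees to have two leaves, which has constant probability.

Finally, require every leaf to be within $1/(Mn)$ of its target. The target is the value of $u_{jr}$ in the first tree and zero in the others. Each such requirement has probability at least $c/n$. Multiplying these bounds proves (P3). ∎

**Lemma S2.** *Let $m\le J-2$ and $K=2^{md}$. Let $Q_1,\dots,Q_K$ be the dyadic cubes of side $2^{-m}$, and put $s(x)=\prod_{l=1}^d\sin(2\pi2^mx_l)$.*

*(a) We have $\|s1_{Q_i}\|^2=2^{-d}/K$. If $\max_i|c_i|\le K^{-\alpha/d}/(2\pi d)$, then $\sum_ic_is1_{Q_i}\in\mathcal H^\alpha$.*

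*(b) If $u$ is a linear combination of $k$ box vectors, then*
$$
\Big|\sum_{i=1}^n z_{i1}s(x_i)u_i\Big|\le Cn\sqrt{k/K}\,\|u\|.
$$

*Proof.* (a) The grid average of $\sin^2$ over a period is $1/2$. Put $\bar c=\max_i|c_i|$. The function $\sum_i c_is1_{Q_i}$ vanishes on the cube boundaries, so it is continuous. Its increments are at most
$$
\bar c\min(2,\ 2\pi d\,2^m|x-x'|_\infty)\le2\pi d\,\bar c\,(2^m|x-x'|_\infty)^\alpha.
$$

(b) For a box $A$, the sum of $s$ over the grid points in $Q_i\cap A$ factors over coordinates. A factor vanishes if the corresponding side of $A$ contains all or none of the grid values in that side of $Q_i$. In each coordinate at most two dyadic intervals are partly covered. The sum is therefore nonzero for at most $2^d$ cubes.

By (A1), the inner product of $z_1s1_{Q_i}$ with $z_j1_A$ is $\ell\Gamma_{1j}$ times this sum. We may thus replace $s$ by its restriction to at most $2^dk$ cubes without changing the inner product with $u$. Cauchy–Schwarz completes the proof. ∎

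### S1.2 Proof of Proposition 1

We follow the scheme of Ghosal et al. (2000), using tests that need no bound on the leaf values. Put $\Delta=\eta-\eta_0$.

**Denominator.** The log likelihood ratio against the truth is
$$
\operatorname{tr}(\Omega E^\top\Delta)-\tfrac12\operatorname{tr}(\Omega\Delta^\top\Delta)+\tfrac n2\log\det(\Omega\Sigma_0)-\tfrac12\operatorname{tr}\{(\Omega-\Omega_0)E^\top E\}.
$$
The set $\{\|B-B_0\|\le\delta,\ \|\Omega-\Omega_0\|_F\le1/n\}$ has prior mass at least $e^{-2n\delta^2}$. Average the display over the prior conditioned on this set.

The first term becomes a centred Gaussian variable with variance $O(n\delta^2)$. The second is $O(n\delta^2)$. The last two are $O(q)$ with probability tending to one. By Jensen's inequality, the integrated likelihood ratio is at least $e^{-C_1n\delta^2}$ with probability tending to one.

Write $\zeta=e^{-(C_1+2)n\delta^2}$. By (P1) and Markov's inequality, there is $C_2$ such that $N_{\max}=C_2n\delta^2/\log n$ satisfies $\Pi(N>N_{\max})\le\zeta$.

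**An acceptance region.** Regard $R=Y-\eta_0$ as a statistic. Let $\mathcal A$ be the event that
$$
\|R^\top R/n-\Sigma_0\|_{\rm op}\le\delta
\quad\text{and}\quad
\operatorname{tr}(R^\top\Delta)\le C_3n\delta\|\Delta\|\ \text{ for all }\eta\text{ with }N\le N_{\max}.
$$
Under the truth, the first condition holds with probability tending to one because $q/n=o(\delta^2)$.

For the second condition, there are at most $pn^2$ distinct box vectors. Apply the $\chi^2$ bound with $x=4(k+1)\log n$ and take a union bound. With probability tending to one, simultaneously for all $r$ and $k\ge0$, the projection of $E_r$ on the span of $\eta_{0,r}$ and any $k$ box vectors has squared length at most $C(k+1)\log n$. Cauchy–Schwarz then gives
$$
\operatorname{tr}(E^\top\Delta)\le C\sqrt{n(N+q)\log n}\,\|\Delta\|.
$$
So $P_0(\mathcal A)\to1$ for a large constant $C_3$.

**Alternatives.** Fix $(\eta,\Omega)$ with $N\le N_{\max}$. Under this parameter $R=\Delta+E'$, where the rows of $E'$ are independent $\mathcal N(0,\Sigma)$. Let $\bar\sigma^2$ be a constant exceeding $\|\Sigma_0\|_{\rm op}+1$. We show that $P_{\eta,\Omega}(\mathcal A)\le2\zeta$ in each of three cases.

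1. *$\|\Sigma\|_{\rm op}>4\bar\sigma^2$.* For a leading unit eigenvector $v$, the variable $|Rv|^2$ is stochastically larger than $4\bar\sigma^2\chi_n^2$. On $\mathcal A$ it is at most $n\bar\sigma^2$. The probability is at most $2e^{-cn}\le2\zeta$ if $c_0$ is small.

2. *$\|\Sigma\|_{\rm op}\le4\bar\sigma^2$ and $\|\Delta\|>C_4\delta$.* The variable $\operatorname{tr}(R^\top\Delta)$ is Gaussian with mean $n\|\Delta\|^2$ and variance at most $4\bar\sigma^2n\|\Delta\|^2$. The probability is at most $\exp\{-n(C_4-C_3)^2\delta^2/(8\bar\sigma^2)\}\le\zeta$ for large $C_4$.

3. *$\|\Sigma\|_{\rm op}\le4\bar\sigma^2$, $\|\Delta\|\le C_4\delta$ and $\|\Sigma-\Sigma_0\|_{\rm op}>C_5\delta$.* For some unit vector $v$, the numbers $\sigma=(v^\top\Sigma v)^{1/2}$ and $\sigma_0=(v^\top\Sigma_0v)^{1/2}$ differ by at least $C_5\delta/(3\bar\sigma)$. On $\mathcal A$, $\|E'v\|$ is within $(C+C_4)\delta$ of $\sigma_0$. Since $\|E'v\|$ has the law of $\sigma\sqrt{\chi_n^2/n}$, the probability is at most $2\zeta$ for large $C_5$.

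Let $\mathcal B$ be the union of these three cases and $\{N>N_{\max}\}$. By Fubini's theorem, the likelihood ratio integrated over $\mathcal B$ and multiplied by $1_{\mathcal A}$ has expectation at most $3\zeta$. By Markov's inequality it is at most $e^{-(C_1+1)n\delta^2}$ with probability tending to one. Together with the denominator bound, this gives $\Pi(\mathcal B\mid Y)\le e^{-n\delta^2}$.

Outside $\mathcal B$, (A1) gives $\|B-B_0\|\le C\delta$. If $c_0$ is small, (A2) and the identity $\Omega-\Omega_0=\Omega(\Sigma_0-\Sigma)\Omega_0$ give $\|\Omega-\Omega_0\|_{\rm op}\le C\delta$. ∎

### S1.3 Proof of Theorem 1

At $\Omega_0$, the matrix $B^*$ is the Kullback–Leibler projection of $B_0$ on the models in which only the hub has a nonzero mean. Posteriors in misspecified models concentrate at such projections (Kleijn and van der Vaart, 2006). Our model is well specified, so we instead compare the posterior with one whose data come from $B^*$.

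Let $\vartheta,t\in(0,1)$ be constants to be chosen. The constants $C$ below do not depend on them. Set
$$
a=t\min(\varepsilon_n,q^{-1/2}),\qquad \varrho=a\sqrt q\le t.
$$
By (A2), $na^2\ge n^{2\iota}$ for large $n$, where $\iota>0$ does not depend on $t$.

Let $K$ be the smallest power of $2^d$ with $t^2K\log n\ge na^2$, and put $g=as$ with $s$ as in Lemma S2. Then $K=o(n)$ and $K^{\alpha/d}\le2/\varepsilon_n$. So $g\in\mathcal H^\alpha$ for $t\le1/(4\pi d)$. Also $\|g\|=2^{-d/2}a$ and $\|B_0\|\asymp\|B^*\|\asymp\varrho$.

**Step 1: localization under $B_0$.** Property (P3), applied to the zero functions, gives $\Pi(\|B-B_0\|\le2\varrho)\ge n^{-Cq}\ge e^{-n\varrho^2}$. For $t\le c_0/2$, Proposition 1 shows that $\mathcal G=\mathcal G(B_0,2\varrho)$ has posterior probability tending to one.

**Step 2: contraction under $B^*$.** Let $\eta^*$ be the mean matrix of $B^*$ and put $Y^*=\eta^*+E$. Then $Y^*$ follows model (1) with truth $(B^*,\Omega_0)$.

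For small $t$, the function $\Lambda g$ is bounded by one. Its Lipschitz constant is at most $C\varrho K^{1/d}$. It is therefore uniformly within $\vartheta\varrho/2$ of a step function on at most $C\vartheta^{-d}K$ dyadic cubes. All other surfaces of $B^*$ vanish, so (P3) gives
$$
-\log\Pi(\|B-B^*\|\le\vartheta\varrho)\le C(\vartheta^{-d}K+q)\log n\le C\vartheta^{-d}t^{-2}na^2+Cq\log n.
$$
This is at most $n\vartheta^2\varrho^2=\vartheta^2q\,na^2$ once $q\ge q_0:=2C\vartheta^{-d-2}t^{-2}$ and $n$ is large. By Proposition 1, the set $\mathcal G^*=\mathcal G(B^*,\vartheta\varrho)$ satisfies
$$
\Pi(\mathcal G^*\mid Y^*)\ge1-e^{-n\vartheta^2\varrho^2} \tag{S1}
$$
with probability tending to one.

**Step 3: comparison of the two posteriors.** We have $\eta_0-\eta^*=hw^\top$, where
$$
h_i=z_{i1}g(x_i),\qquad w=(-\Lambda,\operatorname{sign}\omega^0_{12},\dots,\operatorname{sign}\omega^0_{1q})^\top.
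$$
The definition of $\Lambda$ and assumptions (A2)–(A3) give
$$
(\Omega_0w)_1=0,\qquad\max_k|(\Omega_0w)_k|\le C,\qquad|w|\le C\sqrt q,\qquad|h|\le Ca\sqrt n.
$$
Put $U=\eta-\eta^*$, so that $Y^*-\eta=E-U$ and $Y-\eta=E-U+hw^\top$. Expanding the Gaussian likelihood and discarding terms free of $(\eta,\Omega)$ gives $d\Pi(\cdot\mid Y)\propto e^T\,d\Pi(\cdot\mid Y^*)$, where
$$
T=h^\top U\Omega_0w+\big(h^\top U-h^\top E-\tfrac12|h|^2w^\top\big)(\Omega-\Omega_0)w .
$$
On $\mathcal G\cup\mathcal G^*$ we have $\|U\|\le C\varrho$, $\|\Omega-\Omega_0\|_{\rm op}\le C\varrho$ and $N\le Cn\varrho^2/\log n$.

The hub does not contribute to the first term of $T$. For $k\ge2$, the column $U_k=\eta_k$ is a combination of $N_k$ box vectors. Lemma S2(b) and Cauchy–Schwarz give
$$
|h^\top U\Omega_0w|\le Cna\sum_{k\ge2}\sqrt{N_k/K}\,\|U_k\|\le Cna\sqrt{N/K}\,\|U\|\le Ct\,n\varrho^2,
$$
where the last inequality uses $na^2\le t^2K\log n$.

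For the second term, both $|U^\top h|$ and $|h|^2|w|$ are at most $Cna\varrho$. Also $\mathbb E|E^\top h|^2\le Cn\varrho^2=o\{(na\varrho)^2\}$, so $|E^\top h|\le na\varrho$ with probability tending to one. The second term is then bounded in absolute value by
$$
Cna\varrho\cdot\varrho\cdot\sqrt q=Cn\varrho^3\le Ct\,n\varrho^2.
$$

Thus $|T|\le C_6t\,n\varrho^2$ on $\mathcal G\cup\mathcal G^*$. Together with (S1), this yields
$$
\Pi(\mathcal G\setminus\mathcal G^*\mid Y)\le\frac{\int_{\mathcal G\setminus\mathcal G^*}e^T\,d\Pi(\cdot\mid Y^*)}{\int_{\mathcal G^*}e^T\,d\Pi(\cdot\mid Y^*)}\le2\exp\{(2C_6t-\vartheta^2)n\varrho^2\}.
$$

Now choose the constants in order. First take $\vartheta$ small enough that $\mathcal G^*\subseteq\{\|B-B^*\|\le\theta\|B^*\|\}$. Next take $t\le\vartheta^2/(4C_6)$, subject to the earlier restrictions. This determines $q_0$. The last display tends to zero, and Step 1 gives $\Pi(\mathcal G^*\mid Y)\to1$. ∎

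### S1.4 Proof of Corollary 1

A function in $\mathcal H^\alpha$ is uniformly within $\varepsilon_n$ of a step function on $O(n\varepsilon_n^2/\log n)$ dyadic cubes. If $q\varepsilon_n^2\to0$, (P3) allows $\delta=C\sqrt q\,\varepsilon_n$ in Proposition 1. That proposition applies to any sequence of truths, so the upper bound is uniform.

Theorem 1 with $\theta=1/2$ gives truths with a null hub for which the posterior concentrates on $\|B_{11}\|\ge c\min(1,\sqrt q\,\varepsilon_n)$. This proves both lower bounds.

For the separate fit, apply Proposition 1 with $q=1$. Use $\delta=C\varepsilon_n$ in general, and $\delta=n^{-1/2+\iota}$ with $\iota<1/2$ for a null outcome. ∎

### S1.5 Proof of Theorem 2

We measure the evidence that each prior can extract from a random signal of variance $v$. Outcome-wise adaptation forces a recursive bound on this evidence, and iterating that bound contradicts (4).

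Put $\kappa=d/(2\alpha+d)<1$. Decreasing $c$ weakens (4) and enlarges $\mathcal O_n$, so assume $c<\kappa/4$. Suppose that, along a subsequence, the infimum in the theorem is at least $2c_1>0$.

**Notation.** Identify functions with vectors in $\mathbb R^n$, and put
$$
U=\sqrt n\,\bar\varepsilon_n=n^{\kappa/2+o(1)},\qquad\delta=\sqrt n\,\delta_n=n^{-c}U.
$$
Let $\chi>1$ be the smallest $\chi_r$ among the overloaded outcomes, and let $A=2\log q/(3\log\chi)$. Fix $0<t<\min(\kappa/2,c/A)$. Take a power $K\asymp n^{\kappa(1-t)}$ of $2^d$, and set
$$
v_*=n^{t(1+\kappa)/2},\qquad L=3\sqrt{Kv_*}.
$$
Then $U=o(L)$ and $v_*=o(\delta^2)$.

Let $\phi_1,\dots,\phi_K$ be the functions $s1_{Q_i}$ of Lemma S2, scaled to have Euclidean norm one. Let $g=\sum_iZ_i\phi_i$, where the $Z_i$ are standard normal and independent of each other and of $E$.

By Lemma S2(a), $\pm\sqrt v\,g\in\mathcal H^\alpha$ whenever $v\max_iZ_i^2$ is at most a small multiple of $nK^{-1/\kappa}\asymp n^t$. With probability tending to one, this holds for all $v\le v_*$ and $K/2\le|g|^2\le4K$. Call this event $\mathcal E$.

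Define
$$
\psi_r(w)=\log\int_{|f|\le L}e^{w^\top f-|f|^2/2}\,d\Pi_r(f),\qquad\Psi_r(v)=\mathbb E\,\psi_r(\sqrt v\,g+\xi),
$$
where $\xi\sim\mathcal N(0,I_n)$ is independent of $g$. The function $\psi_r$ is $L$-Lipschitz, so $\psi_r(\pm\sqrt v\,g+\xi)$ has variance at most $L^2(1+v)$. By Chebyshev's inequality,
$$
\sup_{v\le v_*}P\big(|\psi_r(\pm\sqrt v\,g+\xi)-\Psi_r(v)|>\delta L\big)\to0. \tag{S2}
$$

**Step 1: weak signals give little evidence.** Let $\varphi$ be the standard normal density on $\mathbb R^n$. The function $e^{\psi_r}\varphi$ has integral at most one. Jensen's inequality therefore bounds $\Psi_r(v)$ by the Kullback–Leibler divergence of the law of $\sqrt v\,g+\xi$ from $\varphi$:
$$
\Psi_r(v)\le\tfrac K2\{v-\log(1+v)\}\le Kv^2. \tag{S3}
$$

**Step 2: strong signals give much evidence.** On $\mathcal E$, put $u=\sqrt{v_*}\,g$. The ball $\{|f-u|\le U\}$ lies in $\{|f|\le L\}$ and has prior mass at least $e^{-U^2}$. Let $\bar f$ be the prior mean conditional on this ball. Jensen's inequality gives
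$$
\psi_r(u+\xi)\ge\tfrac12|u|^2-\tfrac32U^2+\xi^\top\bar f .
$$
Given $g$, the last term is nonnegative with probability at least $1/2$. With (S2), this implies
$$
\Psi_r(v_*)\ge Kv_*/5. \tag{S4}
$$

**Step 3: the recursion.** Fix an overloaded $r$ and $v\le v_*$. For $k\in I_r$, set $v_k=v|\omega^0_{rk}|^{2/3}/\chi_r^2$. Then
$$
v_k\le v,\qquad\sum_{k\in I_r}|\omega^0_{rk}|\sqrt{v_k}=\sqrt v,\qquad\sum_{k\in I_r}v_k^2=v^2/\chi_r^3. \tag{S5}
$$
Take the random truth $f_{0,k}=\operatorname{sign}(\omega^0_{rk})\sqrt{v_k}\,g$ for $k\in I_r$, and $f_{0,k}=0$ otherwise. The likelihood is proportional to
$$
\exp\Big\{\sum_k\big(w_k^\top f_k-\tfrac12|f_k|^2\big)-\sum_{k<l}\omega^0_{kl}f_k^\top f_l\Big\},\qquad w_k=\sum_l\omega^0_{kl}f_{0,l}+\xi_k,
$$
where $\xi_k=\sum_l\omega^0_{kl}E_l$. Each $\xi_k$ is $\mathcal N(0,I_n)$ because $\omega^0_{kk}=1$. Since no two members of $I_r$ are adjacent, $w_k=f_{0,k}+\xi_k$ for $k\in I_r$. By (S5), $w_r=\sqrt v\,g+\xi_r$.

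Let $Z(S)$ be the prior integral of this likelihood over the set where $|f_k|\le L$ for $k\in S$ and $|f_k|\le\delta$ for $k\notin S$. For $S=I_r$ or $S=\{r\}$, every nonzero cross term has an index outside $S$. Hence, on $\mathcal E$,
$$
\log Z(S)=\sum_{k\in S}\psi_k(w_k)+\sum_{k\notin S}s_k+O(\delta L),\qquad s_k=\log\int_{|f|\le\delta}e^{\xi_k^\top f-|f|^2/2}\,d\Pi_k(f).
$$

We have $|s_k|\le3\delta^2$ with probability tending to one. The upper bound follows from $\mathbb Ee^{s_k}\le1$. For the lower bound, (4) and Jensen's inequality give $s_k\ge-\frac32\delta^2+\xi_k^\top\bar f_k$ for a deterministic vector with $|\bar f_k|\le\delta$.

On $\mathcal E$, the event $\mathcal O_n$ lies in the domain of $Z(I_r)$. So, by (S2), with probability tending to one uniformly in $v$,
$$
\log\Pi(\mathcal O_n\mid Y)\le\log\frac{Z(I_r)}{Z(\{r\})}\le\sum_{k\in I_r}\Psi_k(v_k)-\Psi_r(v)+C\delta L.
$$
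By our supposition, $\Pi(\mathcal O_n\mid Y)\ge c_1$ with probability at least $c_1-o(1)$. The two events intersect, and $\delta L\to\infty$. We obtain the deterministic inequality
$$
\Psi_r(v)\le\sum_{k\in I_r}\Psi_k(v_k)+C_7\delta L\qquad\text{for all }v\le v_*. \tag{S6}
$$

**Step 4: iteration.** Under either hypothesis of the theorem, $\max_r\Psi_r(v)$ is attained at an overloaded outcome. Start from (S3) and apply (S5), (S6) and $|I_r|\le q-1$. Induction gives
$$
\max_r\Psi_r(v)\le\chi^{-3i}Kv^2+C_7q^i\delta L\qquad(v\le v_*,\ i=0,1,\dots).
$$
Take $v=v_*$ and $i=\lceil2\log v_*/(3\log\chi)\rceil$. Then $\chi^{-3i}v_*^2\le1$ and $q^i\le qv_*^A\le qn^{At}$. Since $\delta L\le n^{-c}L^2$,
$$
\max_r\Psi_r(v_*)\le K+Cn^{At-c}Kv_*=o(Kv_*).
$$
This contradicts (S4). ∎

### S1.6 Proof of Theorem 3

The coefficientwise analysis follows that of spike-and-slab priors by Hoffmann et al. (2015). Priors on subsets of outcomes appear in Flutre et al. (2013). The additional ingredient is the geometric decrease of the increments
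$$
\Delta_k=\mathrm{pen}(k)-\mathrm{pen}(k-1)=b^{\max(D-k,1)}\log n.
$$
For $1\le k\le D$, they satisfy
$$
\mathrm{pen}(D-1)-\mathrm{pen}(k)\le D\Delta_k/b,\qquad\log n\le\Delta_k/b. \tag{S7}
$$

**Localizing $\Omega$.** We may take $N=2^d\sum_\nu|S_\nu|$. Since $\Pi(S_\nu\ne\emptyset)\le2^Dn^{-b}$,
$$
\mathbb E_\Pi\, n^{N/(2^dD)}\le(1+2^Dn^{1-b})^n\le2.
$$
Thus (P1) holds, and (P2) holds by Lemma S1.

Consider the $K\asymp\sqrt n$ Haar functions that span the step functions on $K$ dyadic cubes. Require every surface to use exactly these, with coefficients within $1/n$ of the true ones. This event has prior mass $\exp(-n^{1/2+o(1)})$ and implies $\|B-B_0\|\le n^{-c}$ for some $c\in(0,1/4)$.

By Proposition 1, we may restrict attention to matrices $\Omega$ for which $H=\Omega\otimes\Gamma$ has eigenvalues in a fixed compact subset of $(0,\infty)$. All bounds below are uniform over these $\Omega$.

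**Posterior draws nearly minimize a criterion.** Put $\lambda=\sqrt{\log n/n}$. Let $\hat\beta_\nu\in\mathbb R^D$ be the least squares coefficient of $h_\nu$, which does not depend on $\Omega$. It is Gaussian with mean $\beta_{0,\nu}$ and covariance $(n\Omega_0\otimes\Gamma)^{-1}$. So $\max_\nu|\hat\beta_\nu-\beta_{0,\nu}|\le C\lambda$ with probability tending to one, and we work on this event.

By (A1), the pairs $(S_\nu,\beta_\nu)$ are independent given $(Y,\Omega)$. Relative to the standard normal law on the coordinates in $S$, each pair has density proportional to $e^{-F_\nu}$, where
$$
F_\nu(S,\beta)=\mathrm{pen}(|S|)+\tfrac n2(\beta-\hat\beta_\nu)^\top H(\beta-\hat\beta_\nu).
$$
The minimizing $\beta$ is an $H$-orthogonal projection of $\hat\beta_\nu$, so it is bounded. Integrating over a ball of radius $n^{-1/2}$ around it shows that the normalizing constant is at least $cn^{-D/2}e^{-\min F_\nu}$. A union bound then gives, with conditional posterior probability at least $1-1/n$,
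$$
F_\nu(S_\nu,\beta_\nu)\le\min F_\nu+C\log n\qquad\text{for all }\nu. \tag{S8}
$$
Comparison with the full model gives $\min F_\nu\le\mathrm{pen}(D)\le Db^D\log n$. Therefore
$$
|\beta_\nu-\beta_{0,\nu}|\le Cb^{D/2}\lambda. \tag{S9}
$$

**Small coefficients are not selected.** Suppose (S8) holds, $a\in S_\nu$ and $|\beta_{0,\nu a}|\le\lambda$. Then $|\hat\beta_{\nu a}|\le C\lambda$. Put $k=|S_\nu|$.

First compare with the model containing all surfaces except $a$. This gives $\min F_\nu\le\mathrm{pen}(D-1)+C\log n$. By (S7) and (S8),
$$
n|\beta_\nu-\hat\beta_\nu|^2\le C\Delta_k/b.
$$
Now let $\beta'$ be $\beta_\nu$ with coordinate $a$ set to zero. Since $|\beta'-\hat\beta_\nu|^2\le|\beta_\nu-\hat\beta_\nu|^2+\hat\beta_{\nu a}^2$,
$$
\min F_\nu\le F_\nu(S_\nu\setminus\{a\},\beta')\le\mathrm{pen}(k-1)+C\Delta_k/b.
$$
But $F_\nu(S_\nu,\beta_\nu)\ge\mathrm{pen}(k-1)+\Delta_k$. So (S8) implies $\Delta_k\le C\Delta_k/b$, which is false for large $n$.

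Thus $a\notin S_\nu$ whenever $|\beta_{0,\nu a}|\le\lambda$, which proves the claim about absent basis functions.

**The rate.** Combining this selection property with (S9) gives, for each surface, an oracle inequality in the sense of Donoho and Johnstone (1994):
$$
\|B_a-B_{0,a}\|^2\le Cb^D\sum_\nu\min(\beta_{0,\nu a}^2,\lambda^2).
$$
For $m\le J$, the step functions of mesh $2^{-m}$ in the $d_a$ relevant modifiers are spanned by $2^{md_a}$ basis functions. They approximate $B_{0,a}$ within $2^{-m\alpha_a}$, and they represent it exactly on the grid when $m=J$. For every $m\ge0$ the sum is therefore at most
$$
2^{md_a}\lambda^2+2^{-2m\alpha_a}.
$$
Choosing $2^m\asymp\lambda^{-2/(2\alpha_a+d_a)}$ completes the proof. ∎
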